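# Diffusive scaling of the Euclidean traveling salesman tour at every positive temperature in dimensions $d\ge3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Euclidean traveling salesman tour through quenched uniform points in a periodic box of dimension $d\ge3$, at fixed density and at any fixed positive temperature. We prove that in the thermodynamic limit the tour scales like an ideal chain. Its displacement after $n$ steps is at most of order $\sqrt n$ in probability, and at least of that order with probability bounded below. Its expected mass within distance $r$ of the starting point is of order $r^2$. There is therefore no superdiffusive phase at positive temperature. The proof represents the tour exactly as a uniformly random Euler circuit.

---

This Letter is about the shape of a closed polymer that must visit each of $N$ quenched points exactly once. The points, or cities, $x_1,\dots,x_N$ are independent and uniform on the torus $(\mathbb R/L\mathbb Z)^d$, where $L$ is an integer and $N=L^d$. A permutation $\sigma$ defines the tour $\omega_i=x_{\sigma(i)}$, $i\in\mathbb Z/N\mathbb Z$. Its probability is proportional to $e^{-\beta H(\sigma)}$, where

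$$H(\sigma)=\sum_{i=1}^N|\omega_i-\omega_{i-1}| \tag{1}$$

and $|\cdot|$ is the Euclidean distance on the torus. The symbols $\mathbb P$ and $\mathbb E$ include the average over the cities.

We keep $\beta$ fixed and let $L\to\infty$. In a box of unit volume this corresponds to inverse temperature $\beta N^{1/d}$, the scale at which individual cities matter. Let $X_n\in\mathbb R^d$ be the sum of the first $n$ steps, each represented by a shortest vector. By Lemma 3 below, the laws of $(X_n)_{n\ge0}$ are tight. We call any subsequential limit an *infinite tour*. It has stationary increments.

The Hamiltonian (1) defines the Euclidean traveling salesman problem (TSP). Dean, Lancaster and Majumdar [1] analyzed it at fixed temperature in a fixed box, by replacing the tour with a free chain of the correct density. They asked whether the transition of directed polymers has a counterpart in the TSP for $d>2$. A directed polymer is diffusive at weak disorder [2] and is expected to become superdiffusive at low temperature.

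The tour is also a dense self-avoiding polymer, and this suggests a different answer. Flory argued that excluded volume is screened in a melt, so that chains are ideal [3]. Simulations of Hamiltonian walks agree [4]. Jacobsen, Read and Saleur [5] conjectured that, for $d>2$, segments of the optimal tour have dimension 2 and are Brownian on large scales.

The closest rigorous results that we know concern other models. Infinite cycles exist in the interchange process at large times, for $d\ge5$ [6] and now for $d\ge3$ [7]. The occupation of a rotor walk started from the wired spanning forest is bounded by the Green function [8]. We know of no earlier determination of the scaling of Euclidean tours.

**Theorem.** *Let $d\ge3$ and $0<\beta<\infty$. There are constants $0<c<C<\infty$, depending only on $d$ and $\beta$, such that every infinite tour satisfies*

$$\mathbb P\big(|X_n|>K\sqrt n\big)\le \frac{C}{\log K}\qquad(n\ge1,\ K\ge2), \tag{2}$$

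$$\mathbb P\big(|X_n|\ge c\sqrt n\big)\ge c\qquad(n\ge1), \tag{3}$$

$$c\,r^2\le \mathbb E\,\#\{n\ge0:|X_n|\le r\}\le C\,r^2\qquad(r\ge1). \tag{4}$$

Thus the size exponent is $1/2$ and the mass dimension is $2$, however low the temperature.

The main difficulty is that the model has no small parameter, while the single-cycle constraint is nonlocal. Our approach (i) rewrites the Gibbs measure as a uniform Euler circuit of a random graph, (ii) shows that this graph conducts like $\mathbb Z^d$ at every temperature, and (iii) compares the circuit with a random walk by cutting it into strands. Constants $c,C$ may change from line to line. A random variable has *bounded moments* if each of its moments is bounded uniformly in $L$.

We begin with two exact results on finite graphs. Take a directed multigraph in which each vertex $v$ has in-degree equal to its out-degree, $\deg v$. An edge $e$ runs from $e^-$ to $e^+$. Fix a set $\mathcal O$ of roots meeting every component. Edges leaving $\mathcal O$ are *sources*, and edges entering it are *sinks*.

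A *pairing* is a bijection from incoming to outgoing edges at each vertex outside $\mathcal O$. It splits the edges into *strands*, each running from a source to a sink, and closed *loops*. Let $Z_{\mathcal O}$ be the number of pairings without loops, and let $P_{\mathcal O},E_{\mathcal O}$ refer to the uniform law on them. Write $e\prec f$ if $f$ comes after $e$ on the same strand. Let $Z_{\mathcal O}\Lambda(e,f)$ count the pairings that have exactly one loop, with both $e$ and $f$ on that loop. The matrix $\Lambda$ is a sum of squares of indicator vectors, so it is positive semidefinite and has nonnegative entries.

Define

$$(\mathcal Lu)(v)=\sum_{e^-=v}\big(u(v)-u(e^+)\big),\qquad \mathcal E(u)=\langle u,\mathcal Lu\rangle=\tfrac12\sum_e\big(u(e^+)-u(e^-)\big)^2 .$$

The last equality uses the balance of degrees, and shows that $\mathcal E$ does not depend on the orientation. Let $\mathcal G_{\mathcal O}$ be the inverse of $\mathcal L$ restricted to the vertices outside $\mathcal O$, extended by zero. Then $\mathcal G_{\mathcal O}(v,w)$ is the expected number of times that the random walk from $v$ uses a given edge out of $w$ before reaching $\mathcal O$. It decreases as $\mathcal O$ grows.

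The first result is a relative of the BEST theorem [9] and of the occupation formula for rotor walks [8].

**Lemma 1.** *For all edges $e,f$,*

$$\mathcal G_{\mathcal O}(e^+,f^-)=P_{\mathcal O}(e\prec f)+\Lambda(e,f). \tag{5}$$

*Proof.* All terms vanish if $e^+$ or $f^-$ is a root. Fix $e$ with $e^+\notin\mathcal O$. Consider the pairings that have no loop, or whose only loop contains $e$. These are the loop-free pairings of the graph in which $e$ is cut into a sink and a source. Let $\mathcal F$ be the set of edges reached from $e$ in one or more steps. Let $M(f)$ count these pairings with $f\in\mathcal F$, so that $M(f)/Z_{\mathcal O}$ is the right side of (5).

Suppose that $f,f'$ leave the same vertex outside $\mathcal O$, with $f\in\mathcal F$ and $f'\notin\mathcal F$. They lie on different strands of the cut graph. Exchanging their predecessors creates no loop, puts $f'$ in $\mathcal F$ and removes $f$ from it. Hence $M(f)=m(f^-)$ for a function $m$ vanishing on $\mathcal O$.

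At $w\notin\mathcal O$, the number of edges of $\mathcal F$ leaving minus the number entering is $\mathbf 1_{w=e^+}$ if there is no loop, and is zero otherwise. Summing over pairings gives $m\mathcal L=Z_{\mathcal O}\delta_{e^+}$ outside $\mathcal O$. This is (5). ∎

We use three consequences. First, if $e$ is a source then $\Lambda(e,\cdot)=0$. So *the last edge of a strand has the same law as the last edge of the random walk started along its source*.

Second, let $x\notin\mathcal O$ have degree one. Applying (5) to its two edges gives

$$Z_{\mathcal O\cup\{x\}}=Z_{\mathcal O}\,\mathcal G_{\mathcal O}(x,x). \tag{6}$$

Third, for a function $a$ on edges, let $a(\gamma)$ be its sum along a strand $\gamma$. Put $a^{\rm out}(v)=\sum_{e^-=v}a(e)$ and $a^{\rm in}(v)=\sum_{e^+=v}a(e)$. Since $\Lambda$ is positive semidefinite,

$$E_{\mathcal O}\sum_\gamma a(\gamma)^2\le\sum_e a(e)^2+2\langle a^{\rm in},\mathcal G_{\mathcal O}a^{\rm out}\rangle . \tag{7}$$

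The next result compares strands with independent walks. Its form is borrowed from Liggett's comparison inequality for symmetric exclusion [10]. Here there is no common time variable, and the proof depends on choosing which strand to advance.

**Lemma 2.** *Let $I$ be a set of sources and $g>0$ a function on the sinks. If $s_i$ is the sink reached from $i$, then*

$$E_{\mathcal O}\prod_{i\in I}g(s_i)\le\prod_{i\in I}E_{\mathcal O}\,g(s_i). \tag{8}$$

*Proof.* We use induction on the number of edges. Sources that are also sinks give constant factors, so we drop them from $I$. Put $m_j=E_{\mathcal O}g(s_j)$ for every source $j$. Choose $i\in I$ with the *smallest* $m_i$, and let $v=i^+$.

Reveal the edge paired with $i$, and merge the two into a single source. The conditional law is the uniform loop-free law of the smaller graph. Let $m_j'$ be the conditional expectations. By induction, it suffices to show that $\prod_I m'_j$ has mean at most $\prod_I m_j$. If $\deg v=1$, nothing changes, so assume that $\deg v>1$.

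By Lemma 1, both $m_j$ and $m'_j$ can be computed with random walks. The two walks have the same transitions except at $v$. For $j\ne i$ it follows that $m'_j-m_j=p_j\delta$. Here $p_j\ge0$ is the probability that the walk started along $j$ hits $v$ before $\mathcal O$, and $\delta$ does not depend on $j$. Moreover, the sum of $m_j$ over all sources equals the sum of $g$ over the sinks, and so is unchanged. Either all $p_j$ vanish and nothing changes, or

$$m'_j-m_j=-\theta_j(m'_i-m_i),\qquad \theta_j=p_j\Big/\sum_{k\ne i}p_k .$$

The $\theta_j$ do not depend on the revealed edge.

Write $m'_i=m_i(1+U)$, where $U>-1$ has mean zero. The choice of $i$ ensures that $\lambda=\sum_{j\in I\setminus\{i\}}\theta_jm_i/m_j$ lies in $[0,1]$. Therefore

$$\prod_{j\in I}\frac{m'_j}{m_j}\le(1+U)e^{-\lambda U}\le(1+U)(1-\lambda+\lambda e^{-U})\le(1-\lambda)(1+U)+\lambda .$$

The last expression has mean one. ∎

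We now return to the TSP, and first show that its steps are short.

**Lemma 3.** *The step length $|\omega_1-\omega_0|$ has bounded moments.*

*Proof.* Write $x'$ for the successor of the city $x$. Cover $\mathbb R^d$ by $C_1$ cones, within each of which any two unit vectors differ by at most $1/2$. For $r\ge1$, call $x$ *wasteful* if there is another city $y$ such that

$$|x-y|\le2r,\qquad 8r\le|x'-x|\le|y'-y|,$$

and the two steps lie in the same cone. In that case $|x'-y'|\le2r+|y'-y|-\frac12|x'-x|$. Reversing the part of the tour from $x'$ to $y$ then shortens it by at least $|x'-x|$. Given $x$ and $x'$, the old tour is determined by the new one. So, given the cities, $x$ is wasteful with probability at most

$$\sum_{w:\,|w-x|\ge8r}e^{-\beta|w-x|},$$

whose mean is at most $Ce^{-\beta r}$. The same holds for the reversed tour.

Take $s$ large, with $s\le\sqrt d\,L$, and put $r=s^{1/(2d+2)}$. Call $x$ *regular* if the following hold for every center within $3s$ of $x$. The ball of radius $r$ contains more than $2C_1$ cities, none of them wasteful in either direction. The ball of radius $8r$ contains at most $Cr^d$ cities. Binomial tails and a union bound show that $\omega_0$ is regular except with probability $O(s^{-p})$, for every $p$. By the pigeonhole principle, each of these balls of radius $r$ then contains a city whose two steps are both shorter than $8r$.

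Suppose that $x$ is regular and $s\le|x'-x|\le2s$. Fix an integer $j$. On the geodesic from $x$ to $x'$ take $j$ intervals of length $s/(4j)$, separated from each other and from the ends by at least $s/(4j)$. Each interval contains the centers of at least $c_js/r$ disjoint balls of radius $r$.

For each interval choose one ball, and in it a city with two short steps. Remove these $j$ cities from the tour, and insert them in order between $x$ and $x'$. Removal does not increase the length, and insertion adds at most $C_jr^2/s\le C_j$. The old tour is determined by $x$, the new tour and the old predecessors of the moved cities. There are at most $(Cr^d)^j$ choices for those predecessors. Hence, given the cities,

$$\mathbb P\big(x\text{ regular},\ s\le|x'-x|\le2s\big)\le C_j(r^{d+1}/s)^j=C_js^{-j/2}.$$

Since $j$ is arbitrary, summing over dyadic $s$ proves the lemma. ∎

We next turn the tour into an Euler circuit. Let $\mathbb L=(\mathbb Z/L\mathbb Z)^d$ be the lattice inside the torus. Put $\zeta=d+5$, and for $z\in\mathbb L$ define

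$$k(u)=e^{-\beta|u|}(1+|u|)^{-\zeta},\qquad q_z(x,y)=\kappa\,e^{\beta|x-y|}\,k(x-z)\,k(z-y).$$

The triangle inequality gives

$$\begin{aligned}
q_z(x,y)&\le\kappa(1+|x-z|)^{-\zeta}(1+|y-z|)^{-\zeta},\\
q_z(x,y)&\ge\kappa e^{-2\beta|x-z|}(1+|x-z|+|x-y|)^{-2\zeta}.
\end{aligned} \tag{9}$$

Fix $\kappa=\kappa(d)>0$ so that $\sum_zq_z\le1/4$.

Given the tour, treat its steps $x\to y$ independently. With probability $q_z(x,y)$, route the step as $x\to z\to y$ in a *first round*. With a further probability $q_z(x,y)$, do so in a *second round*. Otherwise leave it direct. Forgetting rounds and directions gives a connected multigraph $G$, whose vertices are the cities and the lattice points that were used.

The joint weight of the tour and its routes is

$$\prod_{\text{direct}}\Big(e^{-\beta|x-y|}-2\kappa\sum_zk(x-z)k(z-y)\Big)\prod_{\text{routed}}2\kappa\,k(x-z)k(z-y).$$

This depends only on $G$. Give parallel edges distinct names at random. Every Euler circuit of $G$ is a routed tour, since each city has exactly two edges. Therefore, *given the cities and $G$, the tour is a uniformly random Euler circuit of $G$.*

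Every edge $e$ has a city as an endpoint. Choose one such city $x_e$, by a rule that does not use the direction. Let $|e|$ be the length of the edge. Lemma 3 and (9) give

$$\mathbb E\sum_e|e|^4\le CN,\qquad \mathbb E\max_v\deg v\le C\sqrt N . \tag{10}$$

For the second bound, note that the degree of a lattice point is a sum of conditionally independent indicators, with bounded second moment by (9).

At low temperature very few steps are routed. The following lemma shows that they nevertheless connect $G$ locally. Its proof adapts the sprinkling argument of Benjamini and Tassion [11].

**Lemma 4.** *There are radii $\rho_z\ge4d$, $z\in\mathbb L$, determined by the tour and the first round, which have bounded moments and the following properties. The ball $B(z,\rho_z/2)$ contains a city. The ball $B(z,2\rho_z)$ contains at most $\rho_z^{d+1}$ cities. Any two cities of $B(z,\rho_z)$ are connected by a path of $G$ whose cities all lie in $B(z,2\rho_z)$.*

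*Proof.* Call two cities *joined* if their outgoing steps are routed through the same lattice point in the first round. Let $\rho_z$ be the smallest integer $\ell\ge4d$ having the stated properties when only tour steps and joins are used. The value $dL$ always qualifies for large $L$. It therefore suffices to show that each large $\ell\le L/10$ qualifies except with probability $O(\ell^{-p})$, for every $p$.

Put $s=\sqrt{\log\ell}$ and $t=\ell^{1/(20\zeta)}$. Except with such a probability, three things hold:

- every ball of radius $s$ centered in $B(z,3\ell)$ contains a city;
- $B(z,2\ell)$ contains at most $\ell^{d+1}$ cities;
- every step leaving a city of $B(z,3\ell)$ has length at most $t$.

The first uses $d\ge3$, and the third uses Lemma 3 and translation invariance. Fix such a tour. By (9), two cities of $B(z,2\ell)$ at distance at most $3s$ are joined with probability at least $\ell^{-1/4}$.

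Let $T=\lceil\log^2\ell\rceil$ and $r_i=2\ell-i\ell/T$. Let $\Pi_i$ be the partition of the cities of $B(z,2\ell)$ generated by steps between them, and by joins between those lying outside $B(z,r_i)$. Let $U_i$ and $V_i$ count the classes of $\Pi_i$ that meet $B(z,r_i)$ and $B(z,r_{i+1})$, respectively.

Suppose that $V_i\ge2$, and fix one of these $V_i$ classes. The annulus between $r_{i+1}$ and $r_i$ contains at least $\ell^{1/2}$ disjoint concentric shells of thickness $6t$. Following the tour until it leaves $B(z,2\ell)$ shows that each of the $V_i$ classes has a city in the middle third of every shell.

Move within that middle third from a city of the fixed class to a city of another class, keeping track of a city within distance $s$. This produces two cities in the shell, at distance at most $3s$, exactly one of which is in the fixed class. These pairs are determined by the tour and $\Pi_i$. Their routes are independent of $\Pi_i$ and of each other. So, except with probability $e^{-\ell^{1/4}}$, the fixed class merges in $\Pi_{i+1}$ with another class meeting $B(z,r_i)$.

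Take a union bound over classes and over $i$. For each $i$, either $U_{i+1}\le V_i\le1$, or

$$U_{i+1}\le\min(V_i,\ U_i-V_i/2)\le\tfrac23U_i .$$

Since $U_0\le\ell^{d+1}$, we obtain $U_T\le1$. ∎

We can now compare $G$ with the lattice. For a function $u$ on the vertices of $G$, let $\operatorname{osc}_zu$ be its oscillation over the cities of $B(z,\rho_z)$. Apply Cauchy–Schwarz along a simple path given by Lemma 4. This bounds $(\operatorname{osc}_zu)^2$ by $2\rho_z^{d+1}$ times the sum of the squared gradients on the edges at cities of $B(z,2\rho_z)$. For every city $x$,

$$\sum_{z:\,|z-x|\le2\rho_z}\rho_z^{-d-1}\le\sum_z\max(1,|z-x|/2)^{-d-1}\le C .$$

Hence, with $w_z=\rho_z^{2d+2}$,

$$\sum_zw_z^{-1}(\operatorname{osc}_zu)^2\le C\,\mathcal E(u). \tag{11}$$

Let $\tilde u(z)$ be the value of $u$ at the city nearest to $z$, and let $\bar u$ be the mean of $\tilde u$ over $\mathbb L$. Let $[x]$ be the lattice point nearest to $x$. The discrete gradient satisfies $|\nabla\tilde u(y)|\le C\operatorname{osc}_yu$, and $|u(x)-\tilde u([x])|\le\operatorname{osc}_{[x]}u$.

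The zero-mean Green function of the discrete torus gives the representation

$$\tilde u(z)-\bar u=\sum_yD(z-y)\cdot\nabla\tilde u(y),\qquad |D(z)|\le Ch(z),\qquad h(z)=(1+|z|)^{1-d}.$$

This standard bound is uniform in $L$. It follows by summing the Gaussian bound on the gradient of the heat kernel [12]. By (11) and Cauchy–Schwarz, every function $\alpha$ on the cities satisfies

$$\Big(\sum_x\alpha_x(u(x)-\bar u)\Big)^2\le C\,\mathcal E(u)\sum_yw_y\bigg[\Big(\sum_{[x]=y}|\alpha_x|\Big)^2+\Big|\sum_x\alpha_xD([x]-y)\Big|^2\bigg]. \tag{12}$$

If $|\alpha|\le1$ and $\alpha$ is supported in $B(z,r)$, with $r\ge1$, the right side is at most $\mathcal E(u)Q_{z,r}$, where

$$Q_{z,r}=C\sum_yw_y\Big(\sum_{x\in B(z,r)}h([x]-y)\Big)^2,\qquad \mathbb E\,Q_{z,r}\le Cr^{d+2}. \tag{13}$$

To check the expectation, Minkowski's inequality bounds the $L^4$ norm of the inner sum by $Cr^d(r+|y-z|)^{1-d}$. The square of this has sum at most $Cr^{d+2}$, because $d\ge3$.

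The second round of routing supplies a well-connected root. For a vertex $v$, put

$$b(v)=\sup_u\frac{(u(v)-\bar u)^2}{\mathcal E(u)} .$$

Let $\star$ minimize $b(v)$, and write $b=b(\star)$. Both are functions of the cities and $G$.

**Lemma 5.** *As $L\to\infty$, $b\to0$ in probability.*

*Proof.* Fix a large $r$. Let $A_z$ be the set of cities in $B(z,r)$ whose outgoing steps were not routed in the first round. Call $z$ *eligible* if $cr^d\le|A_z|\le Cr^d$, all those steps have length at most $r$, and $Q_{z,r}\le r^{d+5/2}$.

By Lemma 3, (13) and binomial tails, $z$ is ineligible with probability at most $\delta(r)$ for large $L$, where $\delta(r)\to0$ as $r\to\infty$. With probability at least $1-2\delta(r)$, half of the lattice points are eligible. Then at least $cN/r^d$ eligible points have disjoint balls.

Condition on the tour and the first round. For each of these points, the second round routes all the steps out of $A_z$ through $z$ with probability at least $c(r)>0$, independently. So this happens for some $z$ with probability tending to one.

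For that $z$, the square of the difference between $u(z)$ and the mean of $u$ on $A_z$ is at most $2\mathcal E(u)/|A_z|$. The square of the difference between that mean and $\bar u$ is at most $\mathcal E(u)Q_{z,r}/|A_z|^2$. Thus $b(z)\le Cr^{5/2-d}$. Now let $r\to\infty$. ∎

Let $\vec G$ be $G$ with the orientation given by the tour. An Euler circuit consists of an orientation, a loop-free pairing rooted at $\star$, and a cyclic order of the strands. The number of cyclic orders depends only on $G$. Consequently:

- given $\vec G$, the pairing has law $P_\star:=P_{\{\star\}}$;
- given $G$ and the undirected strands, the directions of the strands are independent and uniform.

Here and below the cities are included in the conditioning. Write $\mathcal G=\mathcal G_{\{\star\}}$, and define

$$\|\alpha\|_{-1}=\sup\{\langle\alpha,u\rangle:\ u(\star)=0,\ \mathcal E(u)\le1\}.$$

This norm does not depend on the orientation. For $\psi=\mathcal G\alpha$ we have $\mathcal E(\psi)=\langle\psi,\alpha\rangle$, so $\mathcal E(\psi)\le\|\alpha\|_{-1}^2$. Therefore

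$$\langle\alpha',\mathcal G\alpha\rangle\le\|\alpha'\|_{-1}\|\alpha\|_{-1}. \tag{14}$$

The next lemma splits the norm into a local part, which may be large, and a long-range part with small diagonal. This splitting is what replaces a small parameter.

**Lemma 6.** *There are weights $W_x\ge1$ on the cities, with $\mathbb E\sum_xW_x^2\le CN$, such that on the event $\Omega=\{b\le1/32\}$,*

$$\|\alpha\|_{-1}^2\le\sum_xW_x\alpha_x^2+F(\alpha) \tag{15}$$

*for all $\alpha$ supported on the cities. Here $F$ is a nonnegative quadratic form with $F(\delta_x)\le1/8$ for every city $x$.*

*Proof.* Fix a small $\eta>0$. Let $r_z$ be the least integer $r\ge0$ for which

$$\sum_{y:\,|y-z|>r}w_yh(y-z)^2\le\eta .$$

The $L^p$ norm of this sum is at most $C_p(1+r)^{2-d}$, so $r_z$ has bounded moments.

Call a city $x$ *near* $y$ if $|[x]-y|\le r_{[x]}$. When $u(\star)=0$ we have $\bar u^2\le b\,\mathcal E(u)$. Splitting the inner sum of (12) into near and other cities gives

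$$\|\alpha\|_{-1}^2\le C\sum_yw_y\Big(\sum_{x\text{ near }y}|\alpha_x|\Big)^2+F(\alpha),$$

where

$$F(\alpha)=2b\Big(\sum_x\alpha_x\Big)^2+C\sum_yw_y\Big|\sum_{x\text{ not near }y}\alpha_xD([x]-y)\Big|^2 .$$

Then $F(\delta_x)\le2b+C\eta$, which is at most $1/8$ on $\Omega$ if $\eta$ is small enough.

Let $M_y$ be the number of cities near $y$. By Cauchy–Schwarz, (15) holds with

$$W_x=1+C\sum_{y:\,x\text{ near }y}w_yM_y .$$

The number of cities in a lattice cell, $w_y$ and $r_z$ all have bounded moments. By the inequalities of Hölder and Minkowski, so does $M_y$, and so does the common value of $W$ in each cell. This gives $\mathbb E\sum_xW_x^2\le CN$. ∎

A random walk on $\vec G$ has a local drift, and a coherent drift could make it superdiffusive. The usual way to exclude this is an $H_{-1}$ bound [13]. We derive one from the Euler structure. A *current* $a$ is a function on the directed edges of $G$ that changes sign under reversal. We evaluate it in the direction given by $\vec G$.

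**Lemma 7.** *On $\Omega$, every current chosen as a function of $G$ satisfies*

$$\mathbb E\big[\|a^{\rm out}\|_{-1}^2\,\big|\,G\big]\le17\,\|a\|_W^2,\qquad \|a\|_W^2=\sum_eW_{x_e}a(e)^2 . \tag{16}$$

*Proof.* Inequality (15) concerns only $G$. We fix $G$ and any pair $W,F$ satisfying it, and average over the Euler circuit. Let $\mathcal B(a)$ be the left side of (16). Put

$$\mathcal J(a)=\mathbb E\Big[\Big(\sum_ea(e)\Big)^2\,\Big|\,G\Big],\qquad \lambda=\sup_a\frac{\mathcal J(a)}{\|a\|_W^2}.$$

The graph is finite, so $\lambda<\infty$.

Since the strands have independent directions, $\mathcal J(a)$ is the mean of $\sum_\gamma a(\gamma)^2$. Reversing the whole circuit shows that $\|a^{\rm in}\|_{-1}$ and $\|a^{\rm out}\|_{-1}$ have the same law. Hence (7) and (14) give

$$\mathcal J(a)\le\|a\|_W^2+2\mathcal B(a). \tag{17}$$

Let $\alpha=\sum_ea(e)\delta_{x_e}$. The difference $u(e^-)-u(x_e)$ is either zero or the gradient of $u$ on $e$, up to sign. So $\|a^{\rm out}-\alpha\|_{-1}^2\le2\|a\|_W^2$. Since each city has two edges, $\sum_xW_x\alpha_x^2\le2\|a\|_W^2$.

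Write $F(\alpha)=\sum_j\langle\chi_j,\alpha\rangle^2$, so that $\sum_j\chi_j(x)^2\le1/8$. Each $a_j(e)=\chi_j(x_e)a(e)$ is again a current, and

$$\mathbb E[F(\alpha)\mid G]=\sum_j\mathcal J(a_j)\le\lambda\sum_j\|a_j\|_W^2\le\frac\lambda8\|a\|_W^2 .$$

Together with (15), these bounds give $\mathcal B(a)\le(8+\lambda/4)\|a\|_W^2$. Substituting in (17) gives $\lambda\le17+\lambda/2$. Thus $\lambda\le34$, and (16) follows. ∎

We now prove the displacement bound (2). Fix $n\ge2$, $R\ge1$ and $t>0$, and make two further choices, independently of everything else. Mark each city with probability $1/n$, and let $S$ be the marked set. Let $A$ be the union of the balls of radius $R$ centered at a Poisson process of intensity $R^{-d}$. Put

$$\phi(x)=\min\big(1,\operatorname{dist}(x,A)/R\big),\qquad \mathcal O=S\cup\{\star\}.$$

Cut the tour at $\mathcal O$, and let $Y$ be the number of strands that start where $\phi=0$ and end where $\phi=1$.

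Condition on $\vec G$, $S$ and $A$. A city admits only one pairing. So $P_\star$ is $P_{\mathcal O}$ conditioned on an event of probability $Z_{\{\star\}}/Z_{\mathcal O}$. Add the marked cities to the root set one at a time. By (6), the monotonicity of $\mathcal G_{\mathcal O}$, (14) and (15), on $\Omega$ we have

$$\log\frac{Z_{\mathcal O}}{Z_{\{\star\}}}\le\sum_{x\in S}\mathcal G(x,x)\le2\sum_{x\in S}W_x .$$

Apply Lemma 2 to the sources at which $\phi=0$. Take $g=e^t$ on the sinks at which $\phi=1$, and $g=1$ on the others. This gives $E_{\mathcal O}e^{tY}\le\exp(e^tE_{\mathcal O}Y)$. By Jensen's inequality,

$$t\,E_\star Y\le\log E_\star e^{tY}\le2\sum_{x\in S}W_x+e^tE_{\mathcal O}Y . \tag{18}$$

The last term can be computed with the random walk. Let $\psi$ equal $\phi$ on $\mathcal O$ and satisfy $\mathcal L\psi=0$ elsewhere. Each root starts as many strands as it ends. So Lemma 1 gives

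$$E_{\mathcal O}Y\le E_{\mathcal O}\sum_\gamma\big(\phi(\text{end})-\phi(\text{start})\big)^2=2\sum_{e^-\in\mathcal O}\phi(e^-)\big(\phi(e^-)-\psi(e^+)\big)=2\mathcal E(\psi).$$

Let $a(e)=\phi(e^+)-\phi(e^-)$. This is a current with $|a(e)|\le|e|/R$, and $\mathcal L\phi=-a^{\rm out}$. The function $v=\phi-\psi$ vanishes on $\mathcal O$, so $\mathcal E(v)=\langle v,\mathcal L\phi\rangle$. It follows that $\mathcal E(v)\le\|a^{\rm out}\|_{-1}^2$, and hence

$$E_{\mathcal O}Y\le4\mathcal E(\phi)+4\|a^{\rm out}\|_{-1}^2 .$$

By Lemmas 6 and 7, (10) and Cauchy–Schwarz, the expectation of this on $\Omega$ is at most $CN/R^2$. Averaging (18) gives

$$\mathbb E[Y;\Omega]\le\frac{CN}{t}\Big(\frac1n+\frac{e^t}{R^2}\Big). \tag{19}$$

For a bound in the other direction, fix the routed tour. Take $i$ and $1\le m\le2n$ with $|\omega_{i+m}-\omega_i|>3R$, such that the tour does not visit $\star$ between these times. With probability at least $c/n^2$, both cities are marked and no city between them is marked. Independently, with probability at least $c$, the Poisson process has a point in $B(\omega_i,R)$ and none in $B(\omega_{i+m},2R)$. When both events occur, this part of the tour is a strand counted by $Y$.

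By (10), the fraction of times $i$ that are within $2n$ steps of a visit to $\star$ tends to zero. By Lemma 5, $\mathbb P(\Omega)\to1$. Letting $L\to\infty$ in (19), we find that every infinite tour satisfies

$$\frac1n\sum_{m=1}^{2n}\mathbb P(|X_m|>3R)\le\frac Ct\Big(1+\frac{e^tn}{R^2}\Big). \tag{20}$$

Now use $|X_n|\le|X_m|+|X_m-X_n|$, and average over $n<m\le2n$. By stationarity, the left side of (20) is at least $\mathbb P(|X_n|>6R)$. For $K\ge6$, the choices $R=K\sqrt n/6$ and $t=\log K$ give (2). Smaller $K$ are covered by increasing $C$, and $n=1$ is covered by Lemma 3.

For the upper bound in (4), fix $r\ge4d$ and an integer $M$. Work on the event $\{b\le r^{-d}\}$, whose probability tends to one. Let $B_z$ be the set of cities in $B(z,r)$. Apply (5) to the edge entering a city $x$ and the edge leaving a city $y$. Given $\vec G$, the expected number of pairs $x,y\in B_z\setminus\{\star\}$ that occur in this order on one strand is then at most

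$$\langle\mathbf 1_{B_z},\mathcal G\mathbf 1_{B_z}\rangle\le\|\mathbf 1_{B_z}\|_{-1}^2\le2r^{-d}|B_z|^2+2Q_{z,r}.$$

By (13), the mean of the right side is at most $Cr^{d+2}$.

Two cities at distance less than $r/2$ lie together in $B_z$ for at least $cr^d$ lattice points $z$. Sum over $z$, and discard the vanishing fraction of times within $M$ steps of a visit to $\star$. In the limit $L\to\infty$ this gives

$$\sum_{m=0}^M\mathbb P(|X_m|<r/2)\le Cr^2 .$$

The constant does not depend on $M$, so the upper bound in (4) follows.

For the lower bound in (4), use (2) to fix $K$ such that $\mathbb P(|X_m|>K\sqrt m)\le1/4$ for all $m$. Each time $m\le r^2/K^2$ then contributes at least $3/4$ to the expectation.

Finally we prove (3). Suppose that, for some $n$ and some integer $J$,

$$\mathbb P\big(|X_n|\ge\sqrt n/J\big)\le\frac1{4J}.$$

Any time $m<Jn$ is the sum of a time less than $n$ and fewer than $J$ intervals of length $n$. By stationarity, $|X_m|\le(K+1)\sqrt n$ with probability at least $1/2$. The upper bound in (4) then gives $Jn/2\le C(K+1)^2n$. This is false for a sufficiently large $J$ that does not depend on $n$. Hence (3) holds, and the theorem is proved.

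We have shown that the positive-temperature Euclidean tour has the size and mass scaling of a random walk in every dimension $d\ge3$. For the size exponent, this answers the question of Ref. [1]: the superdiffusive phase expected for directed polymers does not occur. It also establishes the positive-temperature form of the dimension 2 predicted in Ref. [5].

Physically, any two nearby parts of the tour can be reconnected at a finite cost, so the tour is a random circuit on a transient network. Transience makes it cost only a bounded free energy to cut the tour at a city. Once the tour is cut, its strands obey the same large-deviation upper bound as independent walks, and that bounded cost cannot pay for an anomalous displacement.

Several things are not proved here. We obtain neither a Gaussian limit nor a bound on $\mathbb E|X_n|^2$. We do not show that the infinite tour is unique or that the free energy is analytic. Our constants are not uniform as $\beta\to\infty$, so the conjecture of Ref. [5] for the optimal tour remains open. Lemmas 1 and 2 hold on every balanced directed graph, and may be useful for other dense polymers whose weights can be written in terms of junctions.

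**References**

[1] D. S. Dean, D. Lancaster and S. N. Majumdar, *The statistical mechanics of traveling salesman type problems*, arXiv:cond-mat/0411111.

[2] J. Z. Imbrie and T. Spencer, J. Stat. Phys. **52**, 609 (1988); F. Comets and N. Yoshida, Ann. Probab. **34**, 1746 (2006).

[3] P. J. Flory, J. Chem. Phys. **17**, 303 (1949).

[4] R. Lua, A. L. Borovinskiy and A. Yu. Grosberg, *Fractal and statistical properties of large compact polymers: a computational study*, arXiv:cond-mat/0305406.

[5] J. L. Jacobsen, N. Read and H. Saleur, *The traveling salesman problem, conformal invariance, and dense polymers*, arXiv:cond-mat/0403277.

[6] D. Elboim and A. Sly, *Infinite cycles in the interchange process in five dimensions*, arXiv:2211.17023.

[7] *Infinite cycles and the Poisson–Dirichlet law for random interchange*, arXiv:2612.42698.

[8] S. H. Chan, *Rotor walks on transient graphs and the wired spanning forest*, arXiv:1809.09790.

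[9] T. van Aardenne-Ehrenfest and N. G. de Bruijn, Simon Stevin **28**, 203 (1951).

[10] T. M. Liggett, *Interacting Particle Systems* (Springer, New York, 1985), Chap. VIII.

[11] I. Benjamini and V. Tassion, *Homogenization via sprinkling*, arXiv:1505.06069.

[12] W. Hebisch and L. Saloff-Coste, Ann. Probab. **21**, 673 (1993).

[13] G. Kozma and B. Tóth, Ann. Probab. **45**, 4307 (2017).
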